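\documentclass[11pt,fleqn,reqno]{article}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\numberwithin{equation}{section}
\newcommand{\St}{\mathcal{S}}
\newcommand{\R}{\mathbf{R}}

\begin{document}

\title{When Do Incentives Follow Disagreement?\\
Moral Hazard with Many States and Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A risk-neutral principal implements a given action by a risk-averse agent. Output takes finitely many values, and the parties may disagree about its distribution. When the principal moves probability proportionally from one event to another, does the average wage fall on the event that gains probability and rise on the event that loses it? Dumav, Khan and Rigotti studied this question for two actions, three states and CARA utility. We give three characterizations, valid for any finite number of states and for utilities that rule out corner solutions. With two actions and either CARA utility or CRRA utility with coefficient above one, the answer is determined, up to ties, by an explicit likelihood ratio cutoff. With three or more actions, we list the pairs of events for which the answer is yes whenever the agent's beliefs form a totally nonnegative matrix. With arbitrary beliefs, the answer for two single states is yes at all effort costs and outside options exactly when an index of the utility function does not exceed a threshold set by the agent's beliefs.
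\end{abstract}

\newpage

\section{Introduction}

In the agency models of \citet{holmstrom} and \citet{gh}, wages vary with output because the agent has to be motivated. If the parties hold different beliefs, wages also vary because the parties want to bet with each other. The betting motive suggests a simple prediction. A principal who comes to regard one outcome as more likely, and another as less likely, should promise less in the first and more in the second. The agent's incentives, however, tie the wages in different states together. For which changes in beliefs does the prediction survive? How does the answer depend on the agent's preferences and on the actions open to him?

We study these questions in the model of \citet{dkr}. The principal transfers probability from an event $F$ to a disjoint event $E$, leaving her conditional beliefs within each event unchanged. We say that \emph{incentives follow disagreement} if, whatever her initial belief and the size of the transfer, the average wage on $E$ weakly falls and the average wage on $F$ weakly rises. The implemented action is fixed, and the utility function satisfies a boundary condition that excludes corner solutions. We make no assumption about which incentive constraints bind.

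We begin with two actions (Proposition~\ref{prop:two}). For every utility function, incentives follow disagreement if the states involved are consecutive in the agent's likelihood ratio order. For CARA utility, and for CRRA utility with coefficient above one, they also do so if those states all lie on one side of a cutoff, which is computed from the effort costs and the outside option. Apart from ties, the prediction fails for these utilities in every other case.

With more actions, the Monotone Likelihood Ratio Property (MLRP) does not deliver the prediction even for adjacent states. Total nonnegativity of the matrix of the agent's beliefs does. Proposition~\ref{prop:many} identifies all pairs of events for which this condition guarantees the prediction. Besides transfers between adjacent states, they include any change in a single hazard rate of the principal's belief. The list is the same for every number of actions from three upward.

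Finally, we drop all order restrictions on beliefs (Proposition~\ref{prop:general}). For a transfer between two states, the prediction holds at all costs and outside options if and only if one number attached to the utility function is at most one number attached to the agent's beliefs. The first number measures the variation of $(u')^2/|u''|$ and is smallest for logarithmic utility.

The nearest earlier result is Proposition~4 of \citet{dkr}. It concerns two actions, three states and CARA utility, with both constraints binding, and that paper leaves larger models open. The proposition is stated for every pair of states, argued for states $2$ and $3$, and extended to the other pairs by analogy. We recover it for both adjacent pairs, and we show that it does not hold for states $1$ and $3$. The later article \citet{dkr25} centers on whether wages increase with output. \citet{delarosa} analyzes the betting and incentive effects of overconfidence under parametric assumptions on beliefs. \citet{pc} derive semidefiniteness restrictions on comparative statics and apply them to a two-action model with common beliefs.

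Our methods draw on two other literatures. The idea that minimal linear dependencies among constraints decide whether variables are substitutes comes from \citet{gv}, \citet{provan} and \citet{ggz}. The cutoff and the utility index below require more than these sign patterns, because they concern a given utility function. Transfers between events also require more, since the sizes of several wage changes must be compared. For that comparison we extend an inequality of \citet{fv} on totally nonnegative matrices, using a factorization in the spirit of \citet{cp}.

\section{Model}

The states are $\St=\{1,\dots,S\}$, ordered by output. The agent chooses from a finite set $\mathbf A$ of $n$ actions; Appendix~\ref{app:infinite} treats infinite sets. Action $a$ costs him $c(a)$, and he believes that it generates the distribution $q^a$. Let $Q$ be the matrix with rows $q^a$. The principal wishes to implement a given action $H$, which she believes generates the distribution $p$. We write $q=q^H$ and assume that $p$ and $q$ have full support. Her beliefs about the other actions play no role.

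The agent's payoff is $u(w)-c(a)$ and his outside option is $\bar u$. Throughout the paper, a utility function is a $C^2$ function on $(\underline w,\infty)$, where $\underline w\ge-\infty$, such that
\begin{equation}\label{eq:U}
u'>0>u'',\qquad u(w)\to-\infty\ \text{ and }\ u'(w)\to\infty\ \text{ as }w\downarrow\underline w .
\end{equation}
Let $V=(-\infty,\sup u)$ and $h=u^{-1}$. Then $h'>0$, $h''>0$, and $h'(v)\to0$ as $v\to-\infty$. Define
\[
\tau(v)=\frac{h'(v)}{h''(v)}=\frac{u'(w)^2}{|u''(w)|},\qquad w=h(v).
\]
We write $\mathcal U_0$ for the class consisting of the CARA utilities $-e^{-\gamma w}$ on $\R$, with $\gamma>0$, and the CRRA utilities $w^{1-\gamma}/(1-\gamma)$ on $(0,\infty)$, with $\gamma>1$.\footnote{\citet{dkr} restrict CARA wages to be positive and consider interior solutions. By convexity, those are also solutions of the program below.} In this class $V=(-\infty,0)$, $\tau(v)$ is proportional to $|v|$, and $h'(v)$ is proportional to a negative power of $|v|$.

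In terms of the promised utilities $v_r=u(w_r)$, the principal solves
\begin{equation}\label{eq:program}
\begin{split}
&\min_{v\in V^S}\ \sum_r p_rh(v_r)\qquad\text{subject to}\\
&q\cdot v-c(H)\ge\bar u,\qquad q\cdot v-c(H)\ge q^a\cdot v-c(a)\quad\forall a\in\mathbf A .
\end{split}
\end{equation}
We call $(c,\bar u)$ \emph{admissible} if this program is feasible, and we consider only admissible values. The solution then exists, is unique, and is continuous in $p$ (Appendix~\ref{app:exist}).

Let $E,F\subset\St$ be disjoint and nonempty. A transfer of probability from $F$ to $E$ gives the belief
\[
p(\varepsilon)=p+\varepsilon\big(p(\cdot\mid E)-p(\cdot\mid F)\big),\qquad -p(E)<\varepsilon<p(F).
\]
Let $w(\varepsilon)$ be the optimal wage scheme at this belief. The average wage on $E$ is $W_E(\varepsilon)=\sum_{r\in E}p(r\mid E)\,w_r(\varepsilon)$, and $W_F$ is defined in the same way.

\begin{dfn}
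\emph{Incentives follow disagreement} for $\{E,F\}$ if, for every $p$, the function $W_E$ is nonincreasing and the function $W_F$ is nondecreasing. They do so \emph{strictly} if both functions are always strictly monotone in these directions.
\end{dfn}

Replacing $\varepsilon$ by $-\varepsilon$ shows that the definition is symmetric in $E$ and $F$. For $E=\{s\}$ and $F=\{t\}$, it says that $w_s$ falls and $w_t$ rises as the two probabilities become $p_s+\varepsilon$ and $p_t-\varepsilon$.

\section{Symmetric Information}

If the action is contractible, only individual rationality constrains the principal. This benchmark isolates the betting motive.

\begin{proposition}\label{prop:fb}
With a contractible action, incentives strictly follow disagreement for every pair $\{E,F\}$.
\end{proposition}

\begin{proof}
Individual rationality binds, and $h'(v_r)=\lambda q_r/p_r$ for some $\lambda>0$. Raising $\varepsilon$ multiplies $p_r$ by some $k_E>1$ on $E$, by some $k_F<1$ on $F$, and by $1$ elsewhere. The factor that multiplies $\lambda$ must lie strictly between $k_F$ and $k_E$. Otherwise all the $v_r$ would move weakly in one direction, some of them strictly, and $q\cdot v$ would change. Hence each wage in $E$ falls and each wage in $F$ rises.
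\end{proof}

\section{Moral Hazard with Asymmetric Information}

We first obtain a formula for the response of wages that does not involve the response of the Lagrange multipliers.

Call $B\subset\mathbf A$ a \emph{basis} if $H\in B$ and the vectors $q^a$, $a\in B$, are linearly independent. Let $Q_B$ be the matrix with these rows, and define the closed cone
\[
C_B=\Big\{\beta q-\sum_{a\in B\setminus\{H\}}\mu_aq^a:\ \beta\in\R,\ \mu_a\ge0\Big\}.
\]
An element of $C_B$ is \emph{regular} if all its coordinates and all its coefficients $\mu_a$ are strictly positive. Every strictly positive element of $C_B$, including $q$, is a limit of regular ones.

Given $p$ and a feasible $v$, let $m_r=p_rh'(v_r)$ be the marginal cost of utility in state $r$. A basis $B$ \emph{supports} $v$ if $m\in C_B$ and $q^a\cdot v=\bar u+c(a)$ for all $a\in B$.

\begin{observation}\label{obs:kkt}
A feasible $v$ is optimal if and only if some basis supports it.
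\end{observation}

\begin{proof}
The program is convex with linear constraints. Thus $v$ is optimal if and only if $m=\lambda q+\sum_a\mu_a(q-q^a)$ for nonnegative multipliers satisfying complementary slackness. Adding the coordinates of any such representation gives $\lambda=\sum_rm_r>0$. A supporting basis therefore provides valid multipliers. Conversely, at an optimum individual rationality binds, and $q^a\cdot v=\bar u+c(a)$ whenever $\mu_a>0$. Carath\'eodory's theorem for cones, applied modulo the line spanned by $q$, reduces these actions to a set that forms a supporting basis together with $H$.
\end{proof}

For a basis $B$, a vector $v\in V^S$ and a strictly positive $m\in C_B$, put $p_r=m_r/h'(v_r)$ and
\begin{gather*}
\omega_r=\frac{1}{p_rh''(v_r)}=\frac{\tau(v_r)}{m_r},\qquad \Omega=\operatorname{diag}(\omega),\\
G=Q_B\Omega Q_B^\top,\qquad P=\Omega-\Omega Q_B^\top G^{-1}Q_B\Omega .
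\end{gather*}
The matrix $P$ is positive semidefinite, and its kernel is the row space of $Q_B$. Let $m_E$ equal $m$ on $E$ and zero elsewhere, and let $\hat m_E=m_E/p(E)$. Define
\begin{equation}\label{eq:D}
D_E=-\hat m_E^\top P(\hat m_E-\hat m_F),\qquad D_F=-\hat m_F^\top P(\hat m_E-\hat m_F).
\end{equation}
Rescaling $m$ does not affect the signs of $D_E$ and $D_F$, so we may compute these signs before normalizing $p$.

\begin{lemma}\label{lem:response}
(1) Suppose that $D_E\le0\le D_F$ for every $p$ and every basis supporting the optimum at $p$. Then incentives follow disagreement, and they do so strictly if both inequalities are always strict.

(2) If $m_E^\top Pm_F\le0$, then $D_E\le0\le D_F$. Both inequalities are strict if, in addition, neither $m_E$ nor $m_F$ is in the row space of $Q_B$.

(3) Let $m\in C_B$ be regular and $v\in V^S$. Suppose that $\bar u+c(a)\ge q^a\cdot v$ for all $a$, with equality exactly on $B$. Scale $m$ so that $p$ sums to one. Then $v$ is optimal at $p$, $W_E'(0)=D_E$, and $W_F'(0)=D_F$.
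\end{lemma}

\begin{proof}
Take any nonzero sequence $\varepsilon_j\to0$. Along a subsequence, a single basis $B$ supports all the optima $v(\varepsilon_j)$. By continuity, it also supports $v(0)$. Hence $\Delta v=v(\varepsilon_j)-v(0)$ is in the kernel of $Q_B$, and $\Delta m=m(\varepsilon_j)-m(0)$ is in its row space. The mean value theorem gives
\[
\Delta m=\Omega_j^{-1}\Delta v+\varepsilon_j(\hat m_E-\hat m_F).
\]
Here $\Omega_j^{-1}$ is diagonal with entries $p_r(\varepsilon_j)h''(\tilde v_r)$, for some $\tilde v_r$ between $v_r(0)$ and $v_r(\varepsilon_j)$, so $\Omega_j\to\Omega$. Define $P_j$ from $\Omega_j$ as $P$ is defined from $\Omega$. Then $P_j\Delta m=0$ and $P_j\Omega_j^{-1}\Delta v=\Delta v$. Therefore
\[
\Delta v/\varepsilon_j=-P_j(\hat m_E-\hat m_F)\ \longrightarrow\ -P(\hat m_E-\hat m_F).
\]
The gradients of the two average wages with respect to $v$ are $\hat m_E$ and $\hat m_F$. Along the subsequence, their difference quotients thus converge to $D_E$ and $D_F$.

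(1) Any $p(\varepsilon)$ can serve as the initial belief. So at every $\varepsilon$ all Dini derivatives of the continuous function $W_E$ are nonpositive, and $W_E$ is nonincreasing. If they are all negative, $W_E$ is constant on no interval. The same argument applies to $-W_F$.

(2) This follows from \eqref{eq:D} and the stated properties of $P$.

(3) Optimality follows from Observation~\ref{obs:kkt}. Any basis supporting $v$ is contained in $B$, and regularity of $m$ forces it to equal $B$. All the subsequential limits above therefore coincide.
\end{proof}

Since $D_F-D_E\ge0$, the same proof shows that the gap $W_F-W_E$ never falls. The issue is whether the two averages move in opposite directions.

Let $k=|B|$. For a set $J$ of $k+1$ states, define $z^J\in\R^S$ as follows: $z^J\cdot y$ is the minor on columns $J$ of the matrix obtained by appending the row $y$ to $Q_B$. Then $z^J$ vanishes off $J$ and $Q_Bz^J=0$. Write $\omega^J=\prod_{r\in J}\omega_r$. For all $y,y'\in\R^S$,
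\begin{equation}\label{eq:CB}
\det(G)\,y^\top Py'=\det\left[\begin{pmatrix}Q_B\\ y^\top\end{pmatrix}\Omega\begin{pmatrix}Q_B\\ y'^\top\end{pmatrix}^{\!\top}\right]=\sum_{|J|=k+1}\omega^J(z^J\cdot y)(z^J\cdot y').
\end{equation}
The first equality is the Schur complement formula and the second is the Cauchy--Binet formula. Such expansions are classical in least squares; see \citet{bt}. This one provides a way to establish failures.

\begin{lemma}\label{lem:fail}
Let $u\in\mathcal U_0$, let $m\in C_B$ be regular, and suppose that $(m_E\cdot z^J)(m_F\cdot z^J)>0$. Let $v^0$ be negative on $J$ and zero elsewhere, and put
\[
\zeta_E=\frac{m_E\cdot z^J}{\sum_{r\in E\cap J}m_r/h'(v^0_r)},
\]
with $\zeta_F$ defined likewise. If $\zeta_E\ne\zeta_F$, then $D_ED_F>0$ at all $v\in V^S$ close enough to $v^0$.
\end{lemma}

\begin{proof}
Hold $m$ fixed and let $v\to v^0$. Both $\omega_r$ and $p_r$ tend to zero off $J$ and to positive limits on $J$. Only the term $J$ survives in \eqref{eq:CB}, so
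\[
\det(G)\,(D_E,D_F)\ \longrightarrow\ -\omega^J(\zeta_E-\zeta_F)\,(\zeta_E,\zeta_F),
\]
with $\omega^J$ evaluated at $v^0$. The two coordinates of the limit are nonzero and have the same sign.
\end{proof}

\subsection{Two Actions and Three States}

Let $\mathbf A=\{H,L\}$, and let $x_r=q^L_r/q_r$ be the agent's likelihood ratio. For three states $e,g,f$, the vector $z=z^{\{e,g,f\}}$ satisfies
\begin{equation}\label{eq:three}
(q_ez_e,\ q_gz_g,\ q_fz_f)\ \propto\ (x_g-x_f,\ x_f-x_e,\ x_e-x_g).
\end{equation}
Thus $z_ez_f>0$ when $x_g$ lies strictly between $x_e$ and $x_f$. If these are the only states and both constraints bind, $v$ can move only along $z$. This proves the following.

\begin{observation}
Let $S=3$ and $x_1>x_2>x_3$. As long as both constraints bind, a change in $p$ either leaves the contract unchanged or moves $w_1$ and $w_3$ in one direction and $w_2$ in the other.
\end{observation}

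In particular, a transfer from state $3$ to state $1$ cannot then lower $w_1$ and raise $w_3$. Proposition~4 of \citet{dkr} must therefore exclude this pair. One might guess that only adjacent states behave as predicted. The next result shows that this guess is too pessimistic once there are more states.

\subsection{Two Actions and $S$ States}

\begin{dfn}
A \emph{gap} of $\{E,F\}$ is a triple $(e,g,f)$ with $e\in E$, $f\in F$ and $g\notin E\cup F$, such that $x_g$ lies strictly between $x_e$ and $x_f$. The gap \emph{covers} a number $\kappa$ if $\kappa$ also lies strictly between $x_e$ and $x_f$.
\end{dfn}

For $u\in\mathcal U_0$, admissibility implies $\bar u+c(H)<0$. We define the cutoff
\[
\kappa=\frac{\bar u+c(L)}{\bar u+c(H)} .
\]

\begin{proposition}[Two actions]\label{prop:two}
Let $\mathbf A=\{H,L\}$, let $x$ take at least three values, and fix an admissible $(c,\bar u)$.

(1) For every utility function, incentives strictly follow disagreement if $\{E,F\}$ has no gap.

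(2) For $u\in\mathcal U_0$, they strictly follow disagreement if no gap covers $\kappa$.

(3) For $u\in\mathcal U_0$, they do not follow disagreement if some gap with $x_g\ne\kappa$ covers $\kappa$.

(4) For CARA utility, they follow disagreement if and only if no gap with $x_g\ne\kappa$ covers $\kappa$.
\end{proposition}

\begin{proof}
If the supporting basis is $\{H\}$, the off-diagonal entries of $P$ are negative, so $D_E<0<D_F$. Consider then $B=\{H,L\}$, with $m=\beta q-\mu q^L$ and $\beta>\mu\ge0$. Put
\[
\xi_r=\frac{q^L_r}{m_r}=\psi(x_r),\qquad \psi(x)=\frac{x}{\beta-\mu x},\qquad \alpha_r=\omega_rm_r^2=m_r\tau(v_r).
\]
Since $m$ is strictly positive, $\psi$ is strictly increasing on $[\min x,\max x]$. Let $\bar\xi$ and $\sigma^2>0$ be the mean and variance of $\xi$ under the distribution proportional to $\alpha$. Let $\xi_E,\sigma_E^2$ and $\xi_F,\sigma_F^2$ be its conditional means and variances on $E$ and $F$.

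The row space of $Q_B$ is spanned by $m$ and $(m_r\xi_r)_r$. Hence $m_E^\top Pm_F$ is the $\alpha$-weighted inner product of the residuals of the indicators $\mathbf 1_E$ and $\mathbf 1_F$ after projection on $1$ and $\xi-\bar\xi$. The same holds with $F$ replaced by $E$. This gives
\begin{align}
m_E^\top Pm_E&=\alpha(E)-\frac{\alpha(E)^2}{\alpha(\St)\sigma^2}\big(\sigma^2+(\xi_E-\bar\xi)^2\big),\label{eq:own}\\
m_E^\top Pm_F&=-\frac{\alpha(E)\alpha(F)}{\alpha(\St)\sigma^2}\,\Gamma,\qquad \Gamma=\sigma^2+(\xi_E-\bar\xi)(\xi_F-\bar\xi).\label{eq:cross}
\end{align}
The number $\Gamma$ is the mean of $(\xi-\xi_E)(\xi-\xi_F)$, so
\begin{equation}\label{eq:Gamma}
\alpha(\St)\Gamma=\alpha(E)\sigma_E^2+\alpha(F)\sigma_F^2+\sum_{g\notin E\cup F}\alpha_g(\xi_g-\xi_E)(\xi_g-\xi_F).
\end{equation}

(1) Suppose $\Gamma<0$. By \eqref{eq:Gamma}, some $g\notin E\cup F$ has $\xi_g$ strictly between $\xi_E$ and $\xi_F$. By symmetry we may assume $\xi_E<\xi_F$. Choose $e\in E$ with $\xi_e\le\xi_E$ and $f\in F$ with $\xi_f\ge\xi_F$. Then $(e,g,f)$ is a gap. Without a gap, therefore, $m_E^\top Pm_F\le0$. Moreover, an affine function of $\xi$ is either constant or takes at least three values. It cannot equal $\mathbf 1_E$ or $\mathbf 1_F$, so neither $m_E$ nor $m_F$ is in the row space. Lemma~\ref{lem:response} gives the claim.

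(2) Now $\tau(v_r)$ is proportional to $v_r$, and both constraints bind. Hence $\kappa=q^L\cdot v/q\cdot v$ is a weighted average of the $x_r$, and
\[
\bar\xi=\frac{q^L\cdot v}{m\cdot v}=\frac{\kappa}{\beta-\mu\kappa}=\psi(\kappa).
\]
If $\Gamma<0$, then \eqref{eq:cross} places $\bar\xi$ strictly between $\xi_E$ and $\xi_F$. The gap found in part (1) then covers $\kappa$. If no gap covers $\kappa$, we conclude as in part (1).

(3) Let $J=\{e,g,f\}$ be such a gap, and fix any regular $m\in C_B$. The distributions $\nu$ with support exactly $J$ and $\sum_r\nu_rx_r=\kappa$ form a nondegenerate open segment. For each of them, the vector $v^0_r=(\bar u+c(H))\nu_r/q_r$ satisfies
\begin{equation}\label{eq:bind}
q\cdot v^0=\bar u+c(H),\qquad q^L\cdot v^0=\bar u+c(L).
\end{equation}
By \eqref{eq:three}, $z^J_ez^J_f>0$. In the notation of Lemma~\ref{lem:fail},
\[
\frac{\zeta_E}{\zeta_F}=\frac{z^J_e\,h'(v^0_e)}{z^J_f\,h'(v^0_f)},
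\]
which is a strictly monotone function of $\nu_e/\nu_f$. The latter ratio varies along the segment, because
\[
\nu_e(x_e-x_g)+\nu_f(x_f-x_g)=\kappa-x_g\ne0 .
\]
We can therefore choose $\nu$ with $\zeta_E\ne\zeta_F$.

As $\min x<\kappa<\max x$, some distribution with full support also gives $x$ the mean $\kappa$. Mixing it into $\nu$ produces vectors $v\in V^S$ that satisfy \eqref{eq:bind} and are arbitrarily close to $v^0$. Lemmas~\ref{lem:fail} and~\ref{lem:response}(3) now give a belief at which $W_E'(0)W_F'(0)>0$.

(4) In view of part (3), only sufficiency remains. Under CARA, $\alpha=p/\gamma$, and \eqref{eq:own} and \eqref{eq:cross} give
\[
\gamma\,p(E)\sigma^2D_E=-\sigma^2+p(E)(\xi_E-\bar\xi)(\xi_E-\xi_F).
\]
Write $\sigma^2=\sum_rp_r(\xi_r-\bar\xi)(\xi_r-\xi_F)$ and split the sum over $E$, $F$ and the other states. The result is
\[
\gamma\,p(E)\sigma^2D_E=-p(E)\sigma_E^2-p(F)\sigma_F^2-\sum_{g\notin E\cup F}p_g(\xi_g-\bar\xi)(\xi_g-\xi_F).
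\]
Suppose $D_E>0$. Then some $g\notin E\cup F$ has $\xi_g$ strictly between $\bar\xi$ and $\xi_F$. Also $\Gamma<0$ by Lemma~\ref{lem:response}(2), so $\bar\xi$ is strictly between $\xi_E$ and $\xi_F$. Choosing $e$ and $f$ as in part (1) gives a gap that covers $\kappa$ and has $x_g\ne\kappa$. The case $D_F<0$ is symmetric. Without such a gap, Lemma~\ref{lem:response}(1) applies.
\end{proof}

\textbf{Remark 1:} Let $u\in\mathcal U_0$, and suppose that $x_1>\dots>x_j>\kappa>x_{j+1}>\dots>x_S$. For two states $s<t$, incentives follow disagreement exactly when
\[
t\le j,\qquad\text{or}\qquad s\ge j+1,\qquad\text{or}\qquad (s,t)=(j,j+1).
\]
With three states, these are just the adjacent pairs. In general, $c(H)>c(L)$ implies $\kappa>1$. The prediction then holds for all transfers among the states that, in the agent's view, high effort makes more likely, however far apart they are.

\subsection{Many Actions and Totally Nonnegative Beliefs}

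Label the actions $1,\dots,n$. A matrix is \emph{totally nonnegative} if all its minors are nonnegative, and \emph{totally positive} if they are all positive. MLRP asks only that the $2\times2$ minors of $Q$ be nonnegative. One-parameter exponential families, such as the binomial, are totally positive when the natural parameter strictly increases in $a$ and the sufficient statistic strictly increases in the state. This is the positivity of generalized Vandermonde determinants \citep{pinkus}.

\begin{dfn}
The pair $\{E,F\}$ is \emph{simple} if $E\cup F=\St$, or if one of the events is a single state $\{s\}$ and the other is $T^-\cup T^+$, where
\[
T^-\in\big\{\emptyset,\{s-1\},\{1,\dots,s-1\}\big\},\qquad
T^+\in\big\{\emptyset,\{s+1\},\{s+1,\dots,S\}\big\}.
\]
\end{dfn}

Two adjacent states form a simple pair. So do $\{s\}$ and $\{s+1,\dots,S\}$. A transfer between these last two events changes the principal's hazard rate at $s$ and leaves her other hazard rates fixed.

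\begin{proposition}[Many actions]\label{prop:many}
(1) Let $Q$ be totally nonnegative and let $\{E,F\}$ be simple. Then incentives follow disagreement for every utility function and every admissible $(c,\bar u)$, whatever the position of $H$ among the actions. If $Q$ is totally positive, they do so strictly when $S\ge2n-1$; for two adjacent states, $S\ge n+1$ is enough.

(2) Let $n\ge3$ and suppose that $\{E,F\}$ is not simple. Then there is a model with $n$ actions, totally positive $Q$, CARA utility, $c(1)<\dots<c(n)$ and $H=n$ in which incentives do not follow disagreement.
\end{proposition}

The proof uses the next inequality, which is established in Appendix~\ref{app:sums}. The case in which $m$ is a row of $M$ corresponds to Theorem~A(2) of \citet{fv}.

\begin{lemma}\label{lem:sums}
Let $M$ be a totally nonnegative $k\times(k+1)$ matrix. Let $z_r$ be $(-1)^{r-1}$ times the determinant of $M$ with column $r$ deleted. Suppose that $m=M^\top b$ is strictly positive and that $b$ has at most one positive entry. Then
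\[
(-1)^{j-1}\sum_{r\le j}m_rz_r\ge0\qquad\text{for }j=1,\dots,k+1 .
\]
\end{lemma}

The hypothesis on $b$ is what the signs of the incentive multipliers provide.

\begin{proof}[Proof of Proposition~\ref{prop:many}]
(1) Fix a supporting basis $B$. If $E\cup F=\St$, then $P(m_E+m_F)=0$, so $m_E^\top Pm_F=-m_E^\top Pm_E\le0$. This case needs no assumption on $Q$.

Otherwise, let $E=\{s\}$ and $F=T^-\cup T^+$. By \eqref{eq:CB}, it is enough to show that $(m_E\cdot z^J)(m_F\cdot z^J)\le0$ for each $J$ containing $s$. Apply Lemma~\ref{lem:sums} to the columns $J$ of $Q_B$. Up to an overall sign, $z^J$ is the vector $z$ of that lemma, extended by zeros. Put $y_r=m_rz_r$, so that $\sum_ry_r=0$, and let $s$ be the $j$th element of $J$. Then $(-1)^{j-1}y_s\ge0$. Each of
\[
y_{s-1},\qquad y_{s+1},\qquad \sum_{r<s}y_r,\qquad \sum_{r>s}y_r=-\sum_{r\le s}y_r
\]
is zero or has sign $(-1)^j$. For the first two this holds because $z$ alternates on $J$, and for the last two it is the lemma. Hence $m_E^\top Pm_F\le0$, and Lemma~\ref{lem:response} applies.

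If $Q$ is totally positive, a nonzero vector in the row space of $Q_B$ has at most $n-1$ zeros. If $m_E$ is in that space, then so is $m-m_E$. This forces both $S-|E|\le n-1$ and $|E|\le n-1$, which the stated bounds on $S$ exclude. The same holds for $F$, and strictness follows.

(2) \emph{Step 1: a pair that is not simple contains one of two patterns.}
\begin{itemize}
\item[(a)] There are $e\in E$, $f\in F$, and a state $g\notin E\cup F$ between them.
\item[(b)] There is a strictly monotone sequence of states $g,r_1,r_2,r_3$ with $g\notin E\cup F$, with $r_1,r_2$ in one event, and with $r_3$ in the other.
\end{itemize}
Suppose neither occurs. Without (a), $E\cup F$ is an interval $\{i,\dots,j\}$. If it is all of $\St$, the pair is simple. Otherwise, reversing the order of the states if necessary, assume $i>1$. Consider (b) with $g=i-1$. The event not containing $j$ must be a singleton $\{s\}$, and at most one state of the interval can precede $s$. If $j=S$, the pair is therefore simple. If $j<S$, the same argument from the right shows that one of the events is a singleton $\{s'\}$, followed by at most one state of the interval. When $s'=s$, the other event is contained in $\{s-1,s+1\}$. When $s'\ne s$, the events are two adjacent states. In both cases the pair is simple.

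\emph{Step 2: beliefs.} For $\eta_1>\dots>\eta_S>0$ and a distribution $q$ with full support, let
\[
q^a_r=q_r\eta_r^{\,n-a}/Z_a,\qquad Z_a=\sum_rq_r\eta_r^{\,n-a}.
\]
This is an exponential family, so $Q$ is totally positive, and $q^n=q$. We claim that, for suitable $\eta$ and every $q$, there are $B$ and $J$ such that $(m_E\cdot z^J)(m_F\cdot z^J)>0$ at $m=q$.

In case (a), take $B=\{n-1,n\}$ and $J=\{e,g,f\}$, and use \eqref{eq:three}.

In case (b), take $B=\{n-2,n-1,n\}$ and $J=\{g,r_1,r_2,r_3\}$. The numbers $y_r=q_rz^J_r$ satisfy $\sum_ry_r\eta_r^i=0$ for $i=0,1,2$. On $J$ they are thus proportional to $1/\prod_{r'\in J\setminus\{r\}}(\eta_r-\eta_{r'})$. Let $d_1,d_2,d_3$ be the successive distances between $\eta_g,\eta_{r_1},\eta_{r_2},\eta_{r_3}$, and choose $\eta$ with $d_1<d_3$. Then $y_g$ and $y_{r_3}$ have opposite signs, and
\[
\frac{|y_g|}{|y_{r_3}|}=\frac{d_3(d_2+d_3)}{d_1(d_1+d_2)}>1 .
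\]
Hence $(y_{r_1}+y_{r_2})y_{r_3}=-(y_g+y_{r_3})y_{r_3}>0$, which proves the claim.

As $q_S\to1$, the ratio $q^{a+1}_r/q^a_r$ tends to $\eta_S/\eta_r$. We can therefore fix $q$ so that $q^a_r$ strictly decreases in $a$ for every $r<S$. Then replace $m=q$ by a regular element of $C_B$ close enough to preserve the inequality in the claim.

\emph{Step 3: costs.} Choose $v^0$ negative on $J$ and zero elsewhere, with $|v^0_S|$ small if $S\in J$. Then $q^a\cdot v^0$ strictly increases in $a$. Changing one coordinate in $E\cap J$ changes $\zeta_E$ but not $\zeta_F$, so a small adjustment ensures $\zeta_E\ne\zeta_F$. By Lemma~\ref{lem:fail}, some $v\in V^S$ has $D_ED_F>0$ and $q^a\cdot v$ strictly increasing in $a$. Set $\bar u+c(a)=q^a\cdot v$ for $a\in B$ and $\bar u+c(a)=q^a\cdot v+\delta$ for $a\notin B$. For small $\delta>0$ the costs are strictly increasing, and Lemma~\ref{lem:response}(3) gives $W_E'(0)W_F'(0)>0$.
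\end{proof}

\subsection{Arbitrary Beliefs and Utility Functions}

We now fix any $Q$, any utility function, and two distinct states $s$ and $t$. The relevant index of preferences is
\[
\rho(u)=\frac{\sup_{v\in V}\tau(v)}{\inf_{v\in V}\tau(v)}\in[1,\infty].
\]
It equals $1$ for logarithmic utility and $\infty$ for $u\in\mathcal U_0$.

For a basis $B$ and a set $I$ of $|B|-1$ states, let $Q_B[I,s]$ consist of the columns $I$ of $Q_B$ in increasing order, followed by column $s$. Define
\[
\Phi_B(\omega)=\sum_{\substack{I\subset\St\setminus\{s,t\}\\ |I|=|B|-1}}\omega^I\,\det Q_B[I,s]\,\det Q_B[I,t].
\]
Let $\rho_{st}$ be the supremum of the numbers $\rho\ge1$ such that
\begin{equation}\label{eq:test}
\Phi_B(\theta_1/m_1,\dots,\theta_S/m_S)\ge0
\end{equation}
for every basis $B$, every strictly positive $m\in C_B$ and every $\theta\in[1,\rho]^S$. Put $\rho_{st}=0$ if there is no such number. Given $H$, this threshold depends only on the agent's beliefs.

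\begin{proposition}[Arbitrary beliefs]\label{prop:general}
Incentives follow disagreement for the states $s$ and $t$ at every admissible $(c,\bar u)$ if and only if
\[
\rho(u)\le\rho_{st}.
\]
Moreover, $\rho_{st}=\infty$ if and only if $\det Q_B[I,s]\det Q_B[I,t]\ge0$ for every basis $B$ and every $I$ in the sum defining $\Phi_B$.
\end{proposition}

\begin{proof}
Let $E=\{s\}$ and $F=\{t\}$. For $J=I\cup\{s,t\}$, cofactor expansion gives $z^J_sz^J_t=-\det Q_B[I,s]\det Q_B[I,t]$. By \eqref{eq:CB},
\begin{equation}\label{eq:Pst}
\det(G)P_{st}=-\omega_s\omega_t\Phi_B(\omega),\qquad \det(G)P_{tt}=\omega_t\Psi,
\end{equation}
where $\Psi=\sum_{J\ni t}\omega^{J\setminus\{t\}}(z^J_t)^2$. Neither $\Phi_B$ nor $\Psi$ involves $\omega_t$, and $\Phi_B$ is homogeneous.

Suppose $\rho(u)\le\rho_{st}$. By continuity, \eqref{eq:test} holds for every finite $\rho\in[1,\rho_{st}]$. At any optimum, take $\theta_r=\tau(v_r)/\min_i\tau(v_i)$. This gives $\Phi_B(\omega)\ge0$, hence $P_{st}\le0$, and Lemma~\ref{lem:response} applies.

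Suppose $\rho(u)>\rho_{st}$. If $\rho(u)=1$, take $\rho=1$. Otherwise take $\rho$ with $\max\{1,\rho_{st}\}<\rho<\rho(u)$. In either case \eqref{eq:test} fails for some $B$, $m$ and $\theta\in[1,\rho]^S$, and by continuity we may take $m$ regular. Since $\tau$ is continuous, its range contains $[\tau_0,\rho\tau_0]$ for some $\tau_0>0$. For $r\ne t$, fix $v_r$ with $\tau(v_r)=\tau_0\theta_r$. Then $\Phi_B(\omega)<0$, and \eqref{eq:D} and \eqref{eq:Pst} give
\[
\det(G)D_F=h'(v_t)\,\omega_t\,\big[h'(v_t)\Psi+h'(v_s)\,\omega_s\Phi_B(\omega)\big].
\]
Inside the bracket only $h'(v_t)$ depends on $v_t$, and it tends to zero as $v_t\to-\infty$. Choose $v_t$ so that $D_F<0$. Set $\bar u+c(a)=q^a\cdot v$ for $a\in B$ and $\bar u+c(a)=q^a\cdot v+1$ for $a\notin B$. By Lemma~\ref{lem:response}(3), there is a belief at which $w_t'(0)<0$.

For the last assertion, nonnegativity of all the products clearly gives $\rho_{st}=\infty$. If the product for some $B$ and $I$ is negative, take $m=q$ and let $\theta$ equal $\rho$ on $I$ and $1$ elsewhere. That product dominates \eqref{eq:test} as $\rho\to\infty$, so $\rho_{st}<\infty$.
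\end{proof}

\textbf{Remark 2:} The threshold can lie strictly between $1$ and $\infty$. Let $q$ be uniform on four states and $q^L=(4,3,2,1)/10$. For states $2$ and $4$, $\Phi_{\{H,L\}}$ is a positive multiple of $3\omega_1-\omega_3$. On $C_{\{H,L\}}$ we have $m_1\le m_3$, with equality at $m=q$. Thus $\rho_{24}=3$. The prediction holds at all admissible $(c,\bar u)$ exactly when $(u')^2/|u''|$ varies by a factor of at most three.

\textbf{Remark 3:} With three actions, MLRP is not enough even for adjacent states. Let the rows of $Q$ be proportional to $(1,1,1,1)$, $(1,2,3,4)$ and $(1,3,14,20)$. They are strictly ranked by MLRP, and the kernel of $Q$ is spanned by $z=(5,-1,-13,9)$. Since $z_2z_3>0$, the only term of $\Phi_{\mathbf A}$ for states $2$ and $3$ is negative, and $\rho_{23}=0$. For every utility function, the prediction therefore fails at some admissible $(c,\bar u)$.

\section{Conclusions}

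When does a change in the principal's beliefs move wages as the betting motive suggests? With a contractible action, it always does. With two hidden actions, it does when the states involved are consecutive in the likelihood ratio order and, for utilities in $\mathcal U_0$, also when they lie on one side of a cutoff. With three or more actions, total nonnegativity guarantees it for the simple pairs and for no others. For transfers between two states under arbitrary beliefs, whether it holds at all costs and outside options depends on preferences only through $\rho(u)$.

The analysis keeps the set of outputs finite and holds fixed both the implemented action and the agent's beliefs. Proposition~\ref{prop:general} ranges over all admissible costs, including costs that are not ordered like the actions. We have an exact condition at given costs only for two actions and utilities in $\mathcal U_0$, up to ties in the CRRA case. Finding one for more actions remains open.

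\appendix

\section{Appendix}

\subsection{Existence and continuity}\label{app:exist}

Fix $C\in\R$ and $0<\delta\le\min_rq_r$. Consider the individually rational wage schemes that cost at most $C$ under some belief with $\min_rp_r\ge\delta$. The lowest wage $w_-$ and highest wage $w_+$ of such a scheme satisfy
\[
\delta w_++(1-\delta)w_-\le C,\qquad \delta u(w_-)+(1-\delta)u(w_+)\ge\bar u+c(H).
\]
The first inequality and concavity give $u(w_+)\le C'(1+|w_-|)$ for a constant $C'$. By \eqref{eq:U}, $u(w)/(1+|w|)\to-\infty$ as $w\downarrow\underline w$. The second inequality therefore bounds $w_-$ below by a number greater than $\underline w$, and the first then bounds $w_+$ above. So these schemes lie in a compact subset of $(\underline w,\infty)^S$.

It follows that a feasible program has a solution, which is unique because $h$ is strictly convex. The feasible set does not depend on $p$. If $p^j\to p$, the solutions at $p^j$ stay in a compact set, and each of their limit points is optimal at $p$. This proves continuity.

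\subsection{Proof of Lemma~\ref{lem:sums}}\label{app:sums}

We use three classical facts, all of which can be found in \citet{pinkus}.
\begin{itemize}
\item[(i)] Every totally nonnegative matrix is a limit of totally positive matrices of the same size.
\item[(ii)] A nonsingular totally nonnegative matrix is the product of a lower triangular and an upper triangular totally nonnegative matrix \citep{cryer}. Reversing the order of rows and columns gives such a factorization with the upper triangular factor first.
\item[(iii)] If $K$ is totally nonnegative, then $K^\top b$ has no more sign changes than $b$, zeros being ignored. If the numbers are equal and $K^\top b\neq0$, the first nonzero entries of the two vectors have the same sign.
\end{itemize}
With $b$ fixed, strict positivity of $m$ survives small changes in $M$, and the conclusion passes to limits. By (i), we may assume that $M$ is totally positive.

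\emph{Step 1: a factorization.} We show that $M=KN$, where $K$ is $k\times k$, nonsingular and totally nonnegative, and $N$ is nonnegative with row $i$ supported on columns $i$ and $i+1$.

Append the row $(0,\dots,0,1)$ below $M$. The result is nonsingular and totally nonnegative. Factor it by (ii), with the lower factor first, and keep the first $k$ rows. This gives $M=XY$, where $X$ is $k\times k$ and nonsingular, $X$ and $Y$ are totally nonnegative, and $Y_{ir}=0$ for $r<i$.

Next place the row $(1,0,\dots,0)$ above $Y$. The result is totally nonnegative. It is nonsingular because the last $k$ columns of $Y=X^{-1}M$ are independent. Factor it by (ii), with the upper factor first, and keep the last $k$ rows. This gives $Y=X'N$, where $X'$ is $k\times k$, upper triangular, nonsingular and totally nonnegative, and $N$ is nonnegative with $N_{ir}=0$ for $r>i+1$. Since $N=(X')^{-1}Y$, we also have $N_{ir}=0$ for $r<i$. The matrix $K=XX'$ is totally nonnegative by the Cauchy--Binet formula.

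\emph{Step 2: signs.} Let $\varphi=K^\top b$, so that $m=N^\top\varphi$. Since $m_1=\varphi_1N_{11}$ and $m_{k+1}=\varphi_kN_{k,k+1}$, both $\varphi_1$ and $\varphi_k$ are positive. If some $\varphi_j$ were negative, $\varphi$ would have at least two sign changes and would begin with a positive entry. But $b$ has at most two sign changes, and if it has two, its first nonzero entry is negative. This contradicts (iii). Hence $\varphi\ge0$.

\emph{Step 3: partial sums.} We have $Mz=0$, so $Nz=0$. That is, $N_{ii}z_i+N_{i,i+1}z_{i+1}=0$ for each $i$. For $j\le k$ it follows that
\[
\sum_{r\le j}m_rz_r=\sum_i\varphi_i\sum_{r\le j}N_{ir}z_r=\varphi_jN_{jj}z_j ,
\]
which is zero or has sign $(-1)^{j-1}$. For $j=k+1$ the sum is zero. \qed

\subsection{Infinitely many actions}\label{app:infinite}

The weak conclusion of Proposition~\ref{prop:many}(1), and all of Proposition~\ref{prop:general}, hold for infinite $\mathbf A$. In the first case $\mathbf A$ is linearly ordered, and total nonnegativity refers to all finite submatrices of $Q$. No first-order approach is needed.

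Appendix~\ref{app:exist} does not use finiteness of $\mathbf A$. Because $\R^S$ has a countable base, countably many of the incentive constraints already define the feasible set. Take finite sets $\mathbf A_1\subset\mathbf A_2\subset\cdots$ that contain $H$ and exhaust those constraints. At a given belief, the solution for $\mathbf A_j$ costs no more than the solution of the full program. These solutions therefore stay in a compact set. Each limit point is feasible for the full program, and hence optimal, so the solutions converge to that of the full program.

The sufficient conditions in the two propositions are inherited by each $\mathbf A_j$, and weak monotonicity of $W_E$ and $W_F$ passes to pointwise limits. For necessity in Proposition~\ref{prop:general}, carry out the construction with action set $B$. Every other constraint then has slack $1$ at $v$, so all of them hold on a common neighborhood of $v$. For small $\varepsilon$, the solution with action set $B$ therefore solves the full program, and the failure persists.

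\end{document}
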